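# An Exceptional Parameter for Strong Convergence of Multi-Step Projective Methods for Affine Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the CQ algorithm with exact projections in which $k$ self-adaptive gradient steps, with a constant parameter $\rho\in(0,4)$, precede each projection onto $C$. We prove that it converges strongly on all consistent split feasibility problems with closed affine sets in Hilbert spaces if and only if $k=1$ or $\rho\neq2$. For every $k\ge2$ and $\rho=2$, we construct one linear equation and one closed subspace for which an orbit converges only weakly. Thus, passing from one step to three can destroy strong convergence, and every other constant parameter in $(0,4)$ restores it. For $k=1$ or $\rho<2$, strong convergence extends to convex problems that are symmetric about a solution.

**Keywords:** split feasibility problem; CQ algorithm; self-adaptive step-size; three-step method; strong convergence

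## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [1] asks for
$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1}$$
We call it *affine* if $C$ and $Q$ are affine subspaces. Put
$$f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax .$$

In 2002, Byrne [2] proposed the CQ algorithm $x_{n+1}=P_C(x_n-\tau_n\nabla f(x_n))$, whose step-size depends on $\|A\|$. In 2012, López et al. [3] removed this dependence by taking
$$\tau_n=\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2},\qquad \inf_n\rho_n(4-\rho_n)>0. \tag{2}$$
The natural choice is $\rho_n=2$, which maximizes the guaranteed decrease of the squared error.

In 2019, Suantai et al. [4] proposed taking three gradient steps of type (2) before each projection. They proved weak convergence with $C$ and $Q$ relaxed to half-spaces, and their argument also applies to exact projections. In experiments with $Q=\{y\}$ and $\rho_n=2$, three steps needed fewer iterations than one. We ask whether the extra steps can also do harm: *can the three-step method lose strong convergence on a problem for which the one-step method has it?*

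For general convex sets, even the one-step method can fail to converge strongly, by Hundal's example of a cone and a hyperplane [5] (see [6] for recent examples). The natural setting for the question is therefore the affine SFP, where the related results are positive. Periodic products of projections onto subspaces converge strongly [7], as does the Landweber iteration with suitable variable steps [8]. Leitão and Svaiter [9] proved a result that gives strong convergence for all parameters in (2) when $C=H_1$ and $Q$ is a point. Cegielski et al. [10] treated constraints under closed range and regularity assumptions. The divergent products of projections onto subspaces found by Paszkiewicz, Kopecká and Müller [11–13] need at least three subspaces and a specially chosen non-periodic order.

We answer the question for exact projections and every number $k$ of steps. On consistent affine problems, with $\rho_n\equiv\rho\in(0,4)$, strong convergence is guaranteed exactly when $k=1$ or $\rho\ne2$. No regularity is assumed. The main part is the counterexample for $k\geq 2$ and $\rho=2$, in which the algorithm itself selects the steps that prevent strong convergence.

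The positive part combines the minimal residual argument of Hanke et al. [14], also used in [9], with a symmetry argument going back to Bruck [15]. The counterexample borrows from [11–13] the ideas of turning a vector by means of nested subspaces and of gluing finite-dimensional blocks. It also uses Loewner matrices, as in realization theory [16], and a Naimark dilation. All of these constructions are carried out in full below.

## 2. Basic Concepts

The solution set $S$ of (1) is always assumed to be non-empty. We write $r(x)=\|(I-P_Q)Ax\|$, which is a continuous convex function. Inequalities between operators refer to the usual order of self-adjoint operators, and $uu^{\top}$ denotes the operator $x\mapsto\langle u,x\rangle u$.

**Lemma 1.** [17] *If $\lim_n\|x_n-z\|$ exists for every $z\in S$ and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

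**Lemma 2.** *Let $0<\rho<4$ and $x^+=x-\tau\nabla f(x)$, where $\tau=\rho f(x)/\|\nabla f(x)\|^2$, and $\tau=0$ if $\nabla f(x)=0$. Then $\tau\|\nabla f(x)\|^2=\rho\, r(x)^2/2$ and, for every $z\in H_1$,*
$$\|x^+-z\|^2\le\|x-z\|^2-(2-\rho/2)\tau r(x)^2+2\tau r(x)r(z). \tag{3}$$
*Moreover, $r(x^+)\ge(1-\rho/2)r(x)$. If $Q$ is affine, then $r(x^+)\ge|1-\rho/2|\,r(x)$.*

**Proof.** With $w=(I-P_Q)Ax$, we have
$$\langle\nabla f(x),x-z\rangle=\|w\|^2+\langle w,P_QAx-P_QAz\rangle-\langle w,(I-P_Q)Az\rangle\ge r(x)^2-r(x)r(z). \tag{4}$$
Taking $z\in S$ shows that $\nabla f(x)=0$ only if $r(x)=0$. This gives the first claim, and (3) follows by expanding the square. The choice $z=x^+$ in (4) gives $r(x^+)\ge(1-\rho/2)r(x)$. If $Q$ is affine, the term $\langle w,P_QAx-P_QAz\rangle$ vanishes. Then $\langle w,(I-P_Q)Ax^+\rangle=(1-\rho/2)r(x)^2$, which gives the last claim. $\square$

## 3. Strong Convergence Result

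We consider the following method. The case $k=3$ is the scheme of [4] with exact projections.

---

**Algorithm 1:** The $k$-step self-adaptive CQ algorithm.

Choose $x_0\in H_1$. Given $x_n$, put $x_{n,0}=x_n$ and compute
$$x_{n,i}=x_{n,i-1}-\tau_{n,i}\nabla f(x_{n,i-1})\quad(1\le i\le k),\qquad x_{n+1}=P_Cx_{n,k},$$
where $0<\rho_n<4$ and
$$\tau_{n,i}=\frac{\rho_nf(x_{n,i-1})}{\|\nabla f(x_{n,i-1})\|^2},$$
with $\tau_{n,i}=0$ if the gradient vanishes.

---

**Remark 1.** Suppose that $Q$ is replaced during iteration $n$ by one half-space $Q_n\supseteq Q$. Each gradient step is then the map $I+\frac{\rho_n}2(P_{A^{-1}Q_n}-I)$. Hence $k$ steps equal a single step, with parameter $\rho_n$ if $\rho_n\ge2$ and $2-2(1-\rho_n/2)^k$ otherwise. This is why we study the effect of the extra steps with $P_Q$ itself.

Our hypothesis on the sets is quasi-symmetry in the sense of [18].

**Theorem 1.** *Let $\inf_n\rho_n(4-\rho_n)>0$. Suppose that, for some $\hat x\in S$ and $\kappa\in(0,1]$,*
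$$\hat x-\kappa(C-\hat x)\subseteq C,\qquad A\hat x-\kappa(Q-A\hat x)\subseteq Q. \tag{5}$$
*Assume one of the following conditions:*

*(a) $k=1$;*

*(b) $\sup_n\rho_n<2$;*

*(c) $Q$ is affine and $\inf_n|\rho_n-2|>0$.*

*Then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to a point of $S$.*

**Proof.** By translation, assume $\hat x=0$. Then $-\kappa C\subseteq C$ and $r(-\kappa x)\le\kappa r(x)$. Put $a_n=\sum_{i=1}^k\tau_{n,i}r(x_{n,i-1})^2$. By (3),
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-(2-\rho_n/2)a_n\qquad(z\in S),$$
so $\sum_n a_n<\infty$. Since $\rho_nr(x_n)^2\le2\|A\|^2a_n$, we get $r(x_n)\to0$. As $x_n\in C$ for $n\ge1$, all weak cluster points lie in $S$. By Lemma 1, $x_n\rightharpoonup x^*\in S$. Also, $d=\lim_n\|x_n\|$ exists.

In each of the three cases, Lemma 2 gives $c>0$ such that
$$r(x_{n,i-1})\ge c\,r(x_n)\qquad(n\ge0,\ 1\le i\le k). \tag{6}$$
If $r(x_n)=0$ for some $n\ge1$, the sequence is eventually constant. Otherwise, infinitely many $l$ satisfy $r(x_l)=\min_{1\le j\le l}r(x_j)$. For such an $l$, the point $z=-\kappa x_l$ lies in $C$, and $r(z)\le\kappa c^{-1}r(x_{j,i-1})$ for $1\le j<l$. Summing (3), we obtain
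$$(1+\kappa)^2\|x_l\|^2\le\|x_n+\kappa x_l\|^2+\frac{2\kappa}{c}\sum_{j\ge n}a_j\qquad(1\le n<l).$$
Let $l\to\infty$ along these indices, and then let $n\to\infty$. This gives $(1+\kappa)^2d^2\le(1+\kappa^2)d^2+2\kappa\|x^*\|^2$, that is, $d\le\|x^*\|$. Together with weak convergence, this proves $x_n\to x^*$. $\square$

## 4. Failure of Strong Convergence

We now treat $\rho_n\equiv2$. Lemma 3 turns a vector through a right angle with little loss of norm, and Lemma 4 joins infinitely many such turns. Lemma 5 converts the result into an exact recursion
$$x_{n+1}=x_n-\alpha_nUx_n-\beta_nVx_n$$
with two fixed operators. Theorem 2 then realizes this recursion by Algorithm 1.

**Lemma 3.** *Let $0<\kappa<1$. There is $K\ge1$ such that, for every sufficiently large even $L$, the following objects exist: a Euclidean space $E$, an operator $U\ge0$ on $E$, vectors $v_0,\dots,v_L$ of norm at most $2$, orthonormal vectors $a,b$, a vector $e\perp a,b$ with $\|e\|\le1$, a number $\mu\in[1-\kappa,1]$, and an even number $L'\in[L/K,L-2]$. With $\lambda=KL^{-1/2}$ and $g_j=v_j-v_{j+1}-Uv_j$ $(0\le j<L)$, they satisfy:*

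*(i) $\|U\|=\lambda$, $Ue=\lambda e$, $Ub=0$, $v_L=\mu b+e$, $\langle v_0,a\rangle=1$ and $\|v_0-a\|=L^{-1/4}$;*

*(ii) $1/(KL)\le\langle Uv_j,v_j\rangle\le K/L$, $\|v_j-v_{j+1}\|\le KL^{-3/4}$ and $\|g_j\|\le2KL^{-3/4}$;*

*(iii) $g_j\perp a$, and $g_j\perp v_m$ for $j<m\le L$;*

*(iv) $v_j\perp b,e$ for $j\le L'$, and $v_j\perp a,Ua,v_0$ for $j\ge L'$.*

**Proof.** Implied constants in this proof depend only on $\kappa$. Let $\mathbf w_1,\mathbf w_2,\mathbf w_3$ be an orthonormal basis of $\mathbb R^3$. Choose a smooth curve $\gamma:\mathbb R\to\mathbb R^3$ of unit vectors such that $\gamma(0)=\mathbf w_1$, $\gamma(1)=\mathbf w_3$, $\gamma(t)\perp\mathbf w_3$ for $t\le2/3$, and $\gamma(t)\perp\mathbf w_1$ for $t\ge1/3$. Put $Y(t)=\exp(-\kappa t/2)\gamma(t)$, so that $\langle Y,-Y'\rangle>0$.

When $\langle x,d\rangle>0$, the matrix
$$M(x,d)=\frac{dd^{\top}}{\langle x,d\rangle}+\langle x,d\rangle\Big(I-\frac{xx^{\top}}{\|x\|^2}\Big)$$
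is positive definite, maps $x$ to $d$, and is positively homogeneous in $d$. Let $M_0=M(Y,-Y')$, and choose $c>0$ such that $cM_0+M_0'$ is positive definite on $[0,1]$. Put
$$\varphi(s)=-c^{-1}\log\big(1-(1-\exp(-c))s\big),\qquad Z=Y\circ\varphi.$$
Then $\varphi$ maps $[0,1]$ increasingly onto itself, and $\varphi''=c(\varphi')^2$.

The function $\mathcal B(s,w)=M\big(Z(s),(Z(s)-Z(s+w))/w\big)$ extends smoothly to $w=0$, and
$$\partial_s\mathcal B(s,0)=\varphi'(s)^2\,(cM_0+M_0')(\varphi(s)).$$
Hence $\mathcal B$ and $\partial_s\mathcal B$ are uniformly positive definite for $s\in[0,1]$ and small $w$. Set $z_j=Z(j/L)$ for $j\le L+1$ and $B_j=L^{-1}\mathcal B(j/L,1/L)$ for $j\le L$. The eigenvalues of $B_j$ are of exact order $1/L$, and
$$B_jz_j=z_j-z_{j+1},\qquad 0\le B_j-B_{j-1}\le O(L^{-2})I.$$

Let $\mathbf e_0,\dots,\mathbf e_L$ be the standard basis of $\mathbb R^{L+1}$, and let $\zeta=L^{-3/4}$. Define
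$$y_j=\mathbf e_0+\zeta\sum_{i>j}\mathbf e_i,\qquad s_j=\|y_j\|^2,\qquad u_0=y_0,\qquad u_i=y_i-\frac{s_i}{\zeta}\mathbf e_i\quad(i\ge1).$$
Then $\langle y_i,y_j\rangle=s_{\max(i,j)}$, while $\langle u_i,y_j\rangle$ equals $s_j$ for $i\le j$ and $0$ for $i>j$. Put $\Lambda_0=B_0/s_0$ and $\Lambda_i=B_i/s_i-B_{i-1}/s_{i-1}$. Since $s_{i-1}-s_i=\zeta^2$, we have $0\le\Lambda_i\le O(L^{-2})I$ for $i\ge1$. On $E'=\mathbb R^3\otimes\mathbb R^{L+1}$, define
$$U'=\sum_{i=0}^L\Lambda_i\otimes u_iu_i^{\top},\qquad v_j=z_j\otimes y_j,\qquad a=\mathbf w_1\otimes y_L.$$
The inequality $u_iu_i^{\top}\le2y_iy_i^{\top}+2s_i^2\zeta^{-2}\mathbf e_i\mathbf e_i^{\top}$ and the orthogonality of the $\mathbf e_i$ give $\|U'\|=O(L^{-1/2})$. For $m\ge j$ and $\mathbf w\in\mathbb R^3$, telescoping gives
$$\langle U'v_j,\mathbf w\otimes y_m\rangle=s_m\langle z_j-z_{j+1},\mathbf w\rangle. \tag{7}$$
For $m>j$, the right side also equals $\langle v_j-v_{j+1},\mathbf w\otimes y_m\rangle$.

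Take $K$ so large that $\lambda\ge2\|U'\|$ and the first two estimates in (ii) hold for $U'$. Put $h=U'v_L$. Then $\|h\|^2\le\lambda\langle h,v_L\rangle/2$. So in $E=E'\oplus\mathbb R$ there is a vector $e\notin E'$ whose projection onto $E'$ is $h/\lambda$ and for which
$$\|e\|^2=\langle h,v_L\rangle/\lambda\le L^{-1/2}.$$
Let $\Pi:E\to E'$ be the linear map that fixes $E'$ and sends $e$ to $v_L$, and put $U=\Pi^*U'\Pi$. The compression of $U$ to $E'$ is $U'$, and $U(v_L-e)=0$. Testing against $E'$ and against $e$ shows that $Ue=\lambda e$.

If $U$ had an eigenvalue larger than $\lambda$, we would have $\langle Ux,x\rangle\ge\lambda\|x\|^2$ on a plane. This plane would meet $E'$ nontrivially, contradicting $\|U'\|<\lambda$. Thus $\|U\|=\lambda$.

Write $v_L-e=\mu b$ with $\|b\|=1$ and $\mu>0$. Then $b\perp e$ and $\mu^2=\exp(-\kappa)-\|e\|^2$, so $\mu\in[1-\kappa,1]$ for large $L$. The statements about $v_0$ are immediate, so (i) holds. The bound $\|Uv_j\|^2\le\lambda\langle Uv_j,v_j\rangle$ completes (ii), and (7) gives (iii).

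Finally, choose an even $L'$ such that $\varphi(L'/L)$ and $\varphi((L'+1)/L)$ lie in $[1/3,2/3]$. We may assume that $K$ was chosen with $K\ge1/\varphi^{-1}(1/3)$, so that $L'\geq L/K$. For $j\le L'$, both $z_j$ and $z_{j+1}$ are orthogonal to $z_L$. Hence $v_j\perp v_L$ and, by (7), $\lambda\langle v_j,e\rangle=\langle U'v_j,v_L\rangle=0$. For $j\ge L'$, both are orthogonal to $\mathbf w_1$. Hence $v_j\perp a,v_0$ and, by (7), $v_j\perp Ua$. The case $j=L$ also gives $a\perp e,b$. $\square$

To join the blocks, we need a second ordering of the indices. A *schedule* is a partition of $\{0,1,2,\dots\}$ into consecutive non-empty intervals $J_1',J_1'',J_2',J_2'',\dots$ of even lengths. Put $J_p=J_p'\cup J_p''$, and call $N_p=\max J_p$ *terminal*. The sets $\{2i,2i+1\}$ are called *pairs*. List the pairs by running through
$$J_1',\ J_2',\ J_1'',\ J_3',\ J_2'',\ J_4',\ J_3'',\ \dots,$$
each interval in increasing order. Write $n\prec m$ if the pair of $n$ is listed strictly before that of $m$. Each index has finitely many predecessors. If $n\in J_p$ and $n\prec m$, then one of the following holds:

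- (O1) $m\in J_p$ and $m>n$;
- (O2) $n\in J_p'$ and $m\in J_{p-1}''\cup J_{p+1}$;
- (O3) $n\in J_p''$ and $m\in J_{p+1}''$;
- (O4) $m\in J_s$ for some $s\ge p+2$.

Given $\theta>0$, we put $\theta_n=2\theta$ for terminal $n$, and $\theta_n=0$ otherwise.

**Lemma 4.** *Let $\theta,\varepsilon\in(0,1/2]$ and $q_*\in(0,1]$. There exist a schedule, a separable Hilbert space, an operator $0\le\bar U\le\varepsilon I$, vectors $X_n\rightharpoonup0$ with $\limsup_n\|X_n\|\ge1/2$, and numbers $\xi_n>0$ and $\alpha_n\in[1-\varepsilon,1)$ such that, with $G_n=X_n-X_{n+1}-\alpha_n\bar UX_n$:*

*(a) $\|G_n\|\le\varepsilon\xi_n$ and $|(1-\alpha_n)\langle\bar UX_n,X_n\rangle-3q_*\xi_n^2|\le\varepsilon\xi_n^2$;*

*(b) $|\langle G_n,X_m\rangle-\theta_n\xi_n^2|\le\varepsilon\xi_n^2$ whenever $m$ belongs to the pair of $n$;*

*(c) $\sum_{n\prec m}|\langle G_n,X_m\rangle|/(\xi_n\xi_m)\le\varepsilon$;*

*(d) $|\xi_{n+1}/\xi_n-1|\le\varepsilon$ for non-terminal $n$, and*
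$$\Big(\sum_{m\in J_{p+1}}\xi_m^2\Big)^{1/2}\le\frac{\varepsilon2^{-p}}{|J_p|}\min_{n\in J_p}\xi_n\qquad(p\geq 1).$$

**Proof.** For $p\ge1$, apply Lemma 3 with $\kappa_p=2^{-p-2}$ and a length $L_p$ to be chosen. Mark the resulting objects by $p$, and let $|J_p|=L_p$ and $|J_p'|=L_p'$. Embed the spaces $E_p$ in one Hilbert space so that $b_p=a_{p+1}$ and the $a_p$ are orthonormal. The spaces $E_p\ominus\operatorname{span}\{a_p,b_p\}$ are taken orthogonal to each other and to all $a_s$. Extend each $U_p$ by zero, and put
$$\bar\alpha_p=1-3q_*L_p^{-1/4},\qquad\bar U=\sum_pU_p/\bar\alpha_p,\qquad\sigma_p=1-\bar\alpha_p\lambda_{p-1}/\bar\alpha_{p-1}.$$
We require $\bar\alpha_p\ge1-\varepsilon$ and $\lambda_p\le\varepsilon2^{-p-2}$. Then $\bar U\le\varepsilon I$ and $1-\varepsilon/4\le\sigma_p\le1-\lambda_{p-1}/2$.

Let $R_1=1$. For $n=\min J_p+j$ with $0\le j<L_p$, define $\alpha_n=\bar\alpha_p$ and
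$$X_n=R_pv_j^p+R_{p-1}\sigma_p^{\,j}e_{p-1},\qquad
\xi_n^2=L_p^{-1/4}\Big(\frac{R_p^2}{\bar\alpha_p}\langle U_pv_j^p,v_j^p\rangle+\frac{R_{p-1}^2}{\bar\alpha_{p-1}}\lambda_{p-1}\sigma_p^{2j}\|e_{p-1}\|^2\Big), \tag{8}$$
where terms with index $p-1$ are omitted for $p=1$. Then put
$$R_{p+1}=R_p\mu_p-\frac{2\theta\xi_{N_p}^2}{R_p\mu_p}.$$

By Lemma 3(i), $G_n=G_n'+G_n''$, where
$$\begin{aligned}
G_n'&=R_pg_j^p+\mathbf 1_{n=N_p}\big[(R_p\mu_p-R_{p+1})b_p+R_{p-1}\sigma_p^{L_p}e_{p-1}\big],\\
G_n''&=-\frac{\bar\alpha_p}{\bar\alpha_{p+1}}R_p\langle v_j^p,b_p\rangle U_{p+1}a_{p+1}+\mathbf 1_{n=N_p}R_{p+1}(a_{p+1}-v_0^{p+1}).
\end{aligned}$$
We show that all requirements concerning $n\in J_p$ hold if first $L_p$ and then $L_{p+1}$ is large. Each length is then subject to finitely many lower bounds that depend only on earlier lengths, so the lengths can be chosen inductively.

First let $L_p\to\infty$ with the earlier lengths fixed. By (8) and Lemma 3(ii),
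$$\max_{n\in J_p}\xi_n^{-1}=O(L_p^{5/8}),\qquad\sum_{n\in J_p}\xi_n^2=O(L_p^{-1/4}). \tag{9}$$
So we can ensure $R_{p+1}\ge R_p-2\kappa_p$, which keeps all $R_p$ in $[1/2,1]$. Also, $\|G_n'\|=o(\xi_n)$ uniformly on $J_p$. For $|i-j|\le1$, Lemma 3 gives
$$\langle g_j^p,v_i^p\rangle=\langle g_j^p,v_i^p-v_{j+1}^p\rangle=O(L_p^{-3/2}).$$
Moreover, $\langle b_p,v_i^p\rangle=\mu_p+o(1)$ for $i\ge L_p-2$. Hence $\langle G_n',X_m\rangle=(\theta_n+o(1))\xi_n^2$ for $m$ in the pair of $n$. Finally, $\|U_p^{1/2}v_{j+1}^p\|/\|U_p^{1/2}v_j^p\|=1+O(L_p^{-1/2})$. With (8) and the bounds on $\sigma_p$, this gives the first part of (d).

Now fix $L_p$ and let $L_{p+1}\to\infty$. Then $G_n''\to0$ for $n\in J_p$. The bracket in (8) differs from $\langle\bar UX_n,X_n\rangle$ by $\langle U_{p+1}X_n,X_n\rangle/\bar\alpha_{p+1}$, which tends to zero. This proves (a) and (b). The second part of (d) follows from (9) for $p+1$.

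For (c), it suffices to show that the sum of the terms with $n\in J_p$ tends to zero, since it can then be made smaller than $\varepsilon2^{-p}$.

- In case (O1), there is a fixed finite number of terms. We have $\langle G_n',X_m\rangle=0$ by Lemma 3(iii), and $G_n''\to0$.
- In case (O2), $G_n=R_pg_j^p$ is orthogonal to $a_p,b_p,e_p$ by Lemma 3(i), (iii) and (iv). The projection of $X_m$ onto $E_p$ lies in the span of these three vectors, so the terms vanish.
- In case (O3), the vector $v_i^{p+1}$ occurring in $X_m$ is orthogonal to $G_n$ by Lemma 3(iv). Thus $|\langle G_n,X_m\rangle|\le\|G_n\|(1-\lambda_p/2)^{L_{p+1}'}$. This decays exponentially in $L_{p+1}$, so the sum tends to zero by (9).
- In case (O4), the terms vanish, because $U_{p+1}a_{p+1}$ and $v_0^{p+1}$ are orthogonal to $b_{p+1}$ and $e_{p+1}$.

The sequence $\{X_n\}$ is bounded, and $X_n\in E_{p-1}+E_p$ for $n\in J_p$. Hence $X_n\rightharpoonup0$. For $n=\min J_p$, we have $\langle X_n,a_p\rangle=R_p\ge1/2$. $\square$

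**Lemma 5.** *There is an absolute constant $\theta\in(0,1/10]$ with the following property. For $q_*\in(0,1]$ and all sufficiently small $\varepsilon>0$, there exist a separable Hilbert space $\mathcal C$, vectors $x_n,x_n^*\in\mathcal C$, operators $U,V\ge0$, and numbers $\xi_n,\beta_n>0$ and $\alpha_n\in[1-\varepsilon,1)$. The $x_n$ have dense span, $x_n\rightharpoonup0$, $\limsup_n\|x_n\|\ge1/2$, and:*

*(i) $x_n-x_{n+1}=\alpha_nUx_n+\beta_nVx_n$ and $\langle x_n^*,x_m\rangle=\xi_n\delta_{nm}$;*

*(ii) $\frac\theta7\sum_nx_n^*x_n^{*\top}\le U\le\frac12I$, $\|V\|=O(\varepsilon)$ and $\sum_n1/\beta_n\le\varepsilon$;*

*(iii) $\beta_n\langle Vx_n,x_n\rangle=(3+O(\varepsilon))\xi_n^2$ and $(1-\alpha_n)\langle Ux_n,x_n\rangle=(3q_*+O(\varepsilon))\xi_n^2$;*

*(iv) $\beta_n^2\|(I-U)^{-1/2}Vx_n\|^2\le(3-\theta/2)\xi_n^2$.*

*The implied constants are absolute.*

**Proof.** Take the objects of Lemma 4. The implied constants below do not depend on $\theta\le1/10$, which is fixed at the end.

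*Step 1. An additional component.* Define symmetric tridiagonal matrices $\Gamma$ and $T$ on $\ell^2$ by

| | $\Gamma_{nn}$ | $\Gamma_{n,n+1}$ | $T_{nn}$ | $T_{n,n+1}$ |
|---|---|---|---|---|
| $n$ even | $2+\theta$ | $1$ | $\theta$ | $0$ |
| $n$ odd | $3+3\theta$ | $2\theta-\theta_n$ | $5\theta$ | $2\theta-\theta_n$ |

Diagonal dominance gives $\frac12I\le\Gamma\le5I$. The matrix $T/\theta$ is a direct sum of blocks $(1)$, $(5)$ and $\left(\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right)$, so $\frac\theta6I\le T\le6\theta I$.

Let $\psi_n$ and $\psi_n^*$ be the columns of $\Gamma^{1/2}$ and $\Gamma^{-1/2}$. For $n\in J_p$, put
$$u_n=\sum_{i\in J_p,\ i\ge n}\xi_i\psi_i+\sum_{s>p}\sum_{i\in J_s''}\xi_i\psi_i.$$
By Lemma 4(d), $\sum_i\xi_i^2<\infty$, so $u_n$ is well defined and $u_n\to0$. Moreover,
$$d_n:=u_n-u_{n+1}=\xi_n\psi_n-\mathbf 1_{n=N_p}\sum_{i\in J_{p+1}'}\xi_i\psi_i. \tag{10}$$

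Put $\chi_n=\psi_n^*/\xi_n+\psi_{N_{p-1}}^*/\xi_{N_{p-1}}$ if $n\in J_p'$ with $p\ge2$, and $\chi_n=\psi_n^*/\xi_n$ otherwise. Then $\langle\chi_n,u_m\rangle=\mathbf 1_{m\le n}$. With $\chi_{-1}=0$, the vectors $u_n^*=\xi_n(\chi_n-\chi_{n-1})$ therefore satisfy $\langle u_n^*,u_m\rangle=\xi_n\delta_{nm}$.

Each $u_n^*$ is a combination of at most three $\psi_i^*$, with coefficients of modulus at most $2$, and each $\psi_i^*$ occurs at most twice. So the operator $\Phi$ with columns $u_n^*$ has norm $O(1)$. For a bounded symmetric matrix $Z$, write $[Z]=\Phi Z\Phi^*$. Then
$$\|[Z]\|=O(\|Z\|),\qquad\|[Z]u_n\|=O(\|Z\|\xi_n),\qquad\langle[Z]u_n,u_m\rangle=Z_{nm}\xi_n\xi_m. \tag{11}$$

*Step 2. The defects.* Set $x_n=X_n\oplus u_n$ and
$$\ell_{nm}=\frac{\langle x_n-x_{n+1}-\alpha_n(\bar U\oplus[T])x_n,x_m\rangle}{\alpha_n\xi_n\xi_m}=\frac{\langle G_n,X_m\rangle+\langle d_n,u_m\rangle}{\alpha_n\xi_n\xi_m}-T_{nm}.$$
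By (10) and Lemma 4(b), (d), for even $n$,
$$\begin{pmatrix}\ell_{nn}&\ell_{n,n+1}\\ \ell_{n+1,n}&\ell_{n+1,n+1}\end{pmatrix}=\begin{pmatrix}3&1\\4+5\theta&3\end{pmatrix}+O(\varepsilon). \tag{12}$$
Here, if $n+1$ is terminal, the term $2\theta$ missing from $\Gamma$ is supplied by Lemma 4(b).

For $n\prec m$, the product $\langle d_n,u_m\rangle$ is nonzero only in three cases:

- $n$ is odd and non-terminal and $m=n+1$, with value $2\theta\xi_n\xi_m$;
- $n=\max J_p'$ and $m\in J_{p-1}''$, with value $2\theta\xi_n\xi_{n+1}$;
- $n=N_p$ and $m=\min J_{p+1}''$, with value $-2\theta\xi_{m-1}\xi_m$.

In the first case, the contribution to $\ell_{nm}$ cancels $T_{nm}$ up to $O(\varepsilon)$, leaving a tridiagonal error. The other two cases contribute a total absolute sum $O(\varepsilon)$, by Lemma 4(d). So do the terms $\langle G_n,X_m\rangle$, by Lemma 4(c). Consequently, the symmetric matrix $Z$ that vanishes within pairs and has $Z_{nm}=\ell_{nm}$ for $n\prec m$ satisfies $\|Z\|=O(\varepsilon)$.

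*Step 3. Exact interpolation.* Choose numbers $\beta_n'>0$ pair by pair, in the listed order, with
$$\beta_{n+1}'/\beta_n'=\ell_{n+1,n}/\ell_{n,n+1}\qquad(n\text{ even}).$$
Define
$$\Omega_{nm}=\frac{\ell_{nm}}{\beta_n'}\ \text{ within pairs},\qquad\Omega_{nm}=\frac{\ell_{mn}-\ell_{nm}}{\beta_m'-\beta_n'}\ \text{ otherwise},\qquad D_{nm}=\ell_{nm}-\beta_n'\Omega_{nm}.$$
Both $\Omega$ and $D$ are symmetric, and $D$ vanishes within pairs. Each pair has finitely many predecessors. By taking its scale large, we can therefore arrange that $\beta_n'<\beta_m'$ for $n\prec m$ and
$$\sum_n1/\beta_n'\le\varepsilon/2,\qquad\sum_{n\prec m}\sqrt{\beta_n'\beta_m'}\,|\Omega_{nm}|\le\varepsilon.$$
Then $\|D-Z\|\le2\varepsilon$, so $\|D\|=O(\varepsilon)$. By (12), the matrix $(\sqrt{\beta_n'\beta_m'}\,\Omega_{nm})$ is within $O(\varepsilon)$ of a direct sum of copies of the positive definite matrix
$$\begin{pmatrix}3&\sqrt{4+5\theta}\\ \sqrt{4+5\theta}&3\end{pmatrix}.$$
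Hence $\Omega\ge0$ and $\|\Omega\|=O(\varepsilon)$.

Put $\widetilde U=\bar U\oplus[T+D]$, $\widetilde V=0\oplus[\Omega]$, $\beta_n=\alpha_n\beta_n'$ and $\Delta_n=x_n-x_{n+1}-\alpha_n\widetilde Ux_n$. By construction,
$$\langle\Delta_n,x_m\rangle=\beta_n\langle\widetilde Vx_n,x_m\rangle\qquad\text{for all }n,m.$$
Let $\mathcal C$ be the closed span of the $x_n$. Let $U,V$ be the compressions of $\widetilde U,\widetilde V$ to $\mathcal C$, and let $x_n^*=P_{\mathcal C}(0\oplus u_n^*)$. Then (i) holds. Statement (ii) holds when $\theta$ is small and $\varepsilon$ is small relative to $\theta$. Statement (iii) follows from (11), (12) and Lemma 4(a).

*Step 4. Proof of (iv).* The left side of (iv) equals
$$\sup_{x\in\mathcal C}\big(2\langle\Delta_n,x\rangle-\langle(I-\widetilde U)x,x\rangle\big)\le\langle(I-\widetilde U)^{-1}\Delta_n,\Delta_n\rangle.$$
We have $\Delta_n=0\oplus(d_n-[T]u_n)+O(\varepsilon\xi_n)$ and $(I-\widetilde U)^{-1}=I+(0\oplus[T])+O(\theta^2+\varepsilon)$. Expanding with $d_n=u_n-u_{n+1}$ and (11), the right side becomes
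$$\|d_n\|^2-T_{nn}\xi_n^2+T_{n+1,n+1}\xi_{n+1}^2+O(\theta^2+\varepsilon)\xi_n^2.$$
Here $\|d_n\|^2=(\Gamma_{nn}+O(\varepsilon))\xi_n^2$ and $\xi_{n+1}\le(1+\varepsilon)\xi_n$. The number $\Gamma_{nn}-T_{nn}+T_{n+1,n+1}$ equals $2+5\theta$ for even $n$ and $3-\theta$ for odd $n$. So the expression is at most $(3-\theta+O(\theta^2+\varepsilon))\xi_n^2$. Fixing $\theta$ small, and then taking $\varepsilon$ small, proves (iv). $\square$

We can now prove the main result.

**Theorem 2.** *Let $k\ge2$ and $\rho_n\equiv2$. There exist a separable real Hilbert space $H$, a bounded self-adjoint operator $A$ on $H$, a closed linear subspace $C\subseteq H$ and a point $x_0\in C$ such that, with $Q=\{0\}$, the sequence of Algorithm 1 satisfies*
$$x_n\rightharpoonup0\qquad\text{and}\qquad\|x_n\|\ge\tfrac12\quad\text{for all }n.$$

**Proof.** We first prescribe all step-sizes, and then construct an operator for which the algorithm selects exactly these values.

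*Step 1. The last $k-2$ step-sizes.* Fix distinct points $t_1,\dots,t_{2k}\in[2,3]$. Put $q_2=1$ and, for $3\le i\le k$,
$$\tau_i=\frac{\sum_lt_l\,q_{i-1}(t_l)^2}{\sum_lt_l^2\,q_{i-1}(t_l)^2}\in\Big[\frac13,\frac12\Big],\qquad q_i(t)=(1-\tau_it)q_{i-1}(t).$$
Let $q=q_k$, $h_2=-1$, and $h_i=tq_{i-1}q_i$ for $i\ge3$. Then
$$\sum_lh_i(t_l)=0\qquad(3\le i\le k). \tag{13}$$
Since $\deg h_i=2i-4$, the matrix $(h_i(t_l))$ has full row rank $k-1$.

Let $P$ be the polynomial of degree at most two that has the same value and derivative as $1/q$ at $0$, and the same value at $1$. Put
$$\phi_0=1-qP,\qquad\phi_1=t(1-t)q,\qquad\phi_2=t^2q/q(1).$$
If $k=2$, then $\phi_0=0$. If $k\ge3$, all Taylor coefficients of $1/q$ are positive, so $(1/q)'''>0$ on $[0,2)$. The interpolation remainder formula then shows that $\phi_0(t)/(t^2(t-1))$ is a polynomial that is positive on $[0,3/2]$.

Apply Lemma 5 with $q_*=q(1)$, and put $\eta=\sqrt\varepsilon$. From now on, implied constants depend only on $k$ and the points $t_l$, and $\varepsilon$ is sufficiently small.

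*Step 2. Encoding $U$ and $V$.* For $t\in[0,1]$, put $m(t)=-\phi_0(t)/\phi_0(1+\eta)\ge0$, with $m=0$ if $k=2$. Define
$$b(t)=\phi_1(t)+m(t)\phi_1(1+\eta),\qquad c(t)=\phi_2(t)+m(t)\phi_2(1+\eta).$$
Then $m(t)$ and $c(t)$ are $O(t^2/\eta)$, while $b(0)=0$ and $b'(t)=1+O(t)$. In particular, $b$ is invertible on an interval $[0,t_0]$ independent of $\varepsilon$. Put
$$W=(1-\eta)(I-U),\qquad B=b^{-1}\big(W^{-1/2}VW^{-1/2}\big),$$
so that $0\le B\le O(\varepsilon)I$. For a polynomial $\phi$, define
$$\mathcal E(\phi)=W^{1/2}\big[\phi(B)+\phi(1+\eta)m(B)-\phi(1)c(B)\big]W^{1/2}+\phi(1)U.$$
Substitution gives
$$\mathcal E(\phi_0)=0,\qquad\mathcal E(\phi_1)=V,\qquad\mathcal E(\phi_2)=U. \tag{14}$$

*Step 3. The first two step-sizes.* Put $\omega_n=(1-\alpha_n)/q(1)=O(\varepsilon)$. Define $\tau_{n,1}<\tau_{n,2}$ by
$$\tau_{n,1}+\tau_{n,2}=\beta_n+q'(0),\qquad(\tau_{n,1}-1)(\tau_{n,2}-1)=\omega_n.$$
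Since $\beta_n\ge1/\varepsilon$, these numbers are real, and
$$\tau_{n,2}=\beta_n+O(1),\qquad\tau_{n,1}=1+\frac{\omega_n}{\tau_{n,2}-1}. \tag{15}$$
Let $\tau_{n,i}=\tau_i$ for $i\ge3$. Put $p_{n,i}(t)=\prod_{j\le i}(1-\tau_{n,j}t)$, with $p_{n,0}=1$, and $g_n=1-p_{n,k}$. Then $g_n'(0)=\beta_n$ and $g_n(1)=\alpha_n$, and $g_n-\phi_0$ lies in the span of $tq$ and $t^2q$. Hence $g_n=\phi_0+\beta_n\phi_1+\alpha_n\phi_2$. By (14) and Lemma 5(i),
$$\mathcal E(g_n)x_n=x_n-x_{n+1}. \tag{16}$$

*Step 4. Errors in the step-size equations.* Fix $n$, and write $\beta=\beta_n$ and $\omega=\omega_n$. Let $\nu$ be the spectral measure of $B$ at $W^{1/2}x_n/\xi_n$. Then
$$\mathcal L(\phi):=\xi_n^{-2}\langle\mathcal E(\phi)x_n,x_n\rangle=\int\phi\,d\nu+m_*\phi(1+\eta)+m_1\phi(1),$$
where $m_*=\int m\,d\nu$ and $m_1=\xi_n^{-2}\langle Ux_n,x_n\rangle-\int c\,d\nu$. By Lemma 5(iv),
$$F:=\beta^2\int b^2\,d\nu=\beta^2\xi_n^{-2}\|W^{-1/2}Vx_n\|^2\le3-\theta/3. \tag{17}$$
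On the support of $\nu$, we have $t=O(\varepsilon)$ and $b(t)=t(1+O(\varepsilon))$. With Lemma 5(iii), this gives
$$\beta\int t\,d\nu=3+O(\varepsilon),\quad\beta^2\int t^2d\nu=F+O(\varepsilon),\quad m_*=O(\eta^{-1}\beta^{-2}),\quad\omega m_1=3+O(\varepsilon). \tag{18}$$

Put $\Psi_i=\beta tp_{n,i-1}p_{n,i}$ for $i=1,2$, and $\Psi_i=tp_{n,i-1}p_{n,i}$ for $i\ge3$. Note that $p_{n,1}(1+\eta)=O(\eta)$. Also, for $i\ge3$, we have $\Psi_i(t)=O(t+\beta^2t^3)$ on the support of $\nu$. From (15) and (18), we obtain the following values.

| | $\int\Psi_i\,d\nu$ | $m_*\Psi_i(1+\eta)$ | $\Psi_i(1)$ |
|---|---|---|---|
| $i=1$ | $3+O(\varepsilon)$ | $O(\varepsilon)$ | $-\omega(1+O(\varepsilon))$ |
| $i=2$ | $3-F+O(\varepsilon)$ | $O(\eta)$ | $O(\omega^2)$ |
| $i\ge3$ | $O(\varepsilon)$ | $O(\eta)$ | $O(\omega^2)$ |

Therefore,
$$\mathcal L(\Psi_1)=O(\varepsilon),\qquad\mathcal L(\Psi_2)=3-F+O(\eta),\qquad\mathcal L(\Psi_i)=O(\eta)\quad(i\ge3). \tag{19}$$

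*Step 5. Removing the errors.* Let $\delta_t$ be the unit mass at $t$, and put $\hat\delta_t=\delta_t-\alpha_n^{-1}g_n(t)\delta_1$. Then $\int g_n\,d\hat\delta_t=0$. We seek non-negative weights $w_l,w_+,w_-$ such that
$$\pi_n=\sum_{l=1}^{2k}\frac{w_l}{\beta^2t_l^2(1-t_l)^2}\hat\delta_{t_l}+w_+\hat\delta_{1+1/\beta}+w_-\hat\delta_{1-1/\beta}$$
satisfies
$$\mathcal L(\Psi_i)+\int\Psi_i\,d\pi_n=0\qquad(1\le i\le k). \tag{20}$$

By (15), $g_n(t_l)$ and $\Psi_1(t_l)$ are $O(\beta)$, and
$$\frac{\Psi_i(t_l)}{\beta^2t_l^2(1-t_l)^2}=h_i(t_l)+O(\varepsilon)\qquad(i\ge2).$$
At $t=1\pm1/\beta$, we have $p_{n,1}(t)=(\mp1+O(\varepsilon))/\beta$. So $\Psi_1(t)=\mp1+O(\varepsilon)$, while $g_n(t)$ and all $\Psi_i(t)$ are $O(1)$. Thus (20) is a linear system of the form
$$(1+O(\varepsilon))w_--(1+O(\varepsilon))w_+=O(\varepsilon)+\sum_lO(\varepsilon)w_l, \tag{21}$$
$$\sum_l\big(h_i(t_l)+O(\varepsilon)\big)w_l=-(3-F)\mathbf 1_{i=2}+O(\eta)+O(1)w_++O(1)w_-\qquad(2\le i\le k), \tag{22}$$
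where the $O$-terms do not depend on the unknowns.

The matrix on the left of (22) has a right inverse of norm $O(1)$. By (13), system (22) therefore has a solution that is affine in $(w_+,w_-)$ and has the form
$$w_l=\frac{3-F}{2k}+O(\eta)+O(1)w_++O(1)w_-.$$
Substitution into (21) leaves $(1+O(\varepsilon))w_--(1+O(\varepsilon))w_+=O(\varepsilon)$. We solve this with one of $w_\pm$ equal to zero and the other non-negative and $O(\varepsilon)$. By (17), all $w_l$ are then positive.

We have obtained, for each $n$, a finitely supported signed measure $\pi_n$ on $(0,3]$. It is non-negative away from $1$, gives positive mass to each $t_l$, has total variation $O(\varepsilon)$, and satisfies (20) and $\int g_n\,d\pi_n=0$.

*Step 6. The operator and the subspace.* Put
$$\mathcal F(\phi)=\mathcal E(\phi)+\sum_n\Big(\int\phi\,d\pi_n\Big)x_n^*x_n^{*\top}.$$
The series converges strongly by Lemma 5(ii). Since $\langle x_m^*,x_n\rangle=0$ for $m\ne n$, Equations (16) and (20) give
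$$\mathcal F(g_n)x_n=x_n-x_{n+1},\qquad\langle\mathcal F(tp_{n,i-1}p_{n,i})x_n,x_n\rangle=0\quad(1\le i\le k). \tag{23}$$

Collecting point masses, we can write
$$\mathcal F(\phi)=W^{1/2}\phi(B)W^{1/2}+\sum_s\phi(s)E_s,$$
where $s$ runs over a countable subset of $(0,3]$ and $E_s\ge0$ for $s\ne1$. We claim that $E_1\ge0$ and $\mathcal F(1)\le I$.

For a finite sum $x=\sum_n\gamma_nx_n$, inequality (17) and Lemma 5(i), (ii) give
$$\|b(B)W^{1/2}x\|^2=\|W^{-1/2}Vx\|^2\le3\Big(\sum_n\frac{|\gamma_n|\xi_n}{\beta_n}\Big)^2\le3\varepsilon^2\sum_n\langle x_n^*,x\rangle^2\le\frac{21\varepsilon^2}{\theta}\langle Ux,x\rangle.$$
Such sums are dense, and $m,c=O(b^2/\eta)$ on the spectrum of $B$. Hence $W^{1/2}m(B)W^{1/2}$ and $W^{1/2}c(B)W^{1/2}$ lie between $-O(\varepsilon)U$ and $O(\varepsilon)U$. By Lemma 5(ii), so do the total contributions of the $\pi_n$ to $E_1$ and to $\mathcal F(1)$. Since $\eta=\sqrt\varepsilon$, it follows that
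$$E_1\ge(1-O(\varepsilon))U\ge0,\qquad\mathcal F(1)\le W+U+O(\varepsilon)I\le\big(1-\eta/2+O(\varepsilon)\big)I\le I.$$
This proves the claim.

Add the point $s=0$ with $E_0=I-\mathcal F(1)$. On $H=\mathcal C\oplus\bigoplus_s\mathcal C$, define
$$M=B\oplus\bigoplus_ssI,\qquad A=M^{1/2}.$$
The map $x\mapsto\big(W^{1/2}x,(E_s^{1/2}x)_s\big)$ is an isometry of $\mathcal C$ into $H$. Let $C$ be its range, and identify $\mathcal C$ with $C$. Then
$$P_C\,\phi(M)x=\mathcal F(\phi)x\qquad(x\in C,\ \phi(0)=0). \tag{24}$$

*Step 7. The orbit.* For $Q=\{0\}$, we have $2f(y)=\langle My,y\rangle$ and $\nabla f(y)=My$. Let $y=p_{n,i-1}(M)x_n$. The spectral measure of $M$ at $x_n$ gives positive mass to all $2k$ points $t_l$, and $\deg p_{n,i-1}<k$. So $My\ne0$. By (23) and (24),
$$\langle My,y\rangle=\tau_{n,i}\|My\|^2.$$
Thus $\tau_{n,i}$ is the step-size that Algorithm 1 selects at $y$ when $\rho_n=2$. Induction on $i$ gives $x_{n,i}=p_{n,i}(M)x_n$. Using (23) and (24) again,
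$$P_Cx_{n,k}=x_n-\mathcal F(g_n)x_n=x_{n+1}.$$
Hence the sequence of Lemma 5 is the orbit of $x_0$, and it converges weakly to $0$. Its norms are nonincreasing by (3), and their upper limit is at least $1/2$. So $\|x_n\|\ge1/2$ for all $n$. $\square$

**Corollary 1.** *Fix $k\ge1$ and $\rho_n\equiv\rho\in(0,4)$. Algorithm 1 converges strongly for every consistent affine SFP in real Hilbert spaces and every starting point if and only if $k=1$ or $\rho\ne2$.*

**Proof.** Affine sets satisfy (5) with $\kappa=1$ and any $\hat x\in S$. Apply Theorem 1(a), (c) and Theorem 2. $\square$

In particular, on the problem of Theorem 2 with $k=3$, the one-step method with $\rho=2$ converges strongly. So does the three-step method with $\rho=1.99$ or $\rho=2.01$.

## 5. An Example

Theorem 2 is an infinite-dimensional result, but the special role of $\rho=2$ is already visible in the plane. Let $A^*A=\operatorname{diag}(1,s)$ with $0<s<1$, and let $Q=\{0\}$, $x_0=(1,1)$ and $\rho=2$. Direct calculation gives
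$$x_{0,1}=\frac{1-s}{1+s^2}(-s,1),\qquad\frac{r(x_{0,1})}{r(x_0)}=\frac{\sqrt s\,(1-s)}{1+s^2},\qquad\tau_{0,2}=\frac{1+s}{2s}.$$
As $s\to0$, the first step removes almost all of the residual, so no problem-independent constant exists in (6). The second step is then long enough to act on the part of $A$ that the first step hardly detects. The operators $U$ and $V$ of Section 4 play the roles of these two parts. For $\rho\ne2$, Lemma 2 keeps the residual ratio at least $|1-\rho/2|$, which rules out this separation.

## 6. Conclusions

For exact projections and constant parameters in $(0,4)$, we have determined when the $k$-step self-adaptive CQ algorithm converges strongly on all consistent affine problems. The only exception is $\rho=2$ with $k\ge2$. An arbitrarily small fixed change of the parameter removes it, without an anchor term or knowledge of $\|A\|$.

Two questions remain open. The operator in Theorem 2 is not compact, and we do not know whether a compact example exists. We also do not know whether Theorem 1 holds for $k\geq 2$, $\rho>2$ and symmetric sets $Q$ that are not affine.
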